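\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm,fullpage,hyperref}

\newtheorem{Lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{assumption}{H\!\!}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\qed}{\hfill\textbf{Q.E.D.}\medskip}

\begin{document}
\title{DUET: Two Perturbed Genes Identify a Generic Additive Gene Regulatory Network with Unknown Kinetics, up to Bottlenecks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many genes must be perturbed to reconstruct a gene regulatory network (GRN) from steady states when its kinetics is unknown? For generic additive networks we show that two genes suffice, up to bottlenecks, whatever the size and in-degree of the network. We consider $n$ fully observed genes, each driven by a sum of unknown smooth functions of at most $d$ regulators. Feedback and autoregulation are allowed. We assume that the dynamics is contractive, that every gene is downstream of one of the two perturbed genes, and that each function carries a small random polynomial term. Our DoUble-perturbation Estimation of Topology (DUET) method clamps the two genes jointly at $O(d^3)$ pairs of levels. With high probability it returns the directed graph, except that a regulator which can be reached only through some other single gene is replaced by the first such gene. This ambiguity is unavoidable, and with one perturbed gene it collapses every graph to a star. For fixed $d$ and fixed model constants, DUET runs in polynomial time and tolerates arbitrary measurement errors of size $\exp(-O(D+\log n))$, where $D$ measures the length of disjoint paths from the perturbed genes. For noiseless data we also treat Hill kinetics with basal rates and gene-specific exponents, with no random term and no stability or sparsity assumption. If there are no bottlenecks or self-links, then for almost all parameters the only additive identities on the two-gene response surface are combinations of the steady-state equations, and they determine the graph.
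\end{abstract}

\section{Introduction}
Perturbation experiments are the most direct evidence that one gene regulates another. Two obstacles limit their use in network reconstruction: few genes can be perturbed in a controlled way, and the rate laws linking a gene to its regulators are rarely known. Each obstacle has been addressed on its own. Modular response analysis needs no rate law, but in its standard form it perturbs every node \cite{mra}. Sparse regression reduces the number of experiments, but works within a linear or otherwise prescribed model \cite{tegner,hayden,meister}. In particular, Wai, Scaglione, Harush, Barzel and Leshem \cite{rids} proposed that the number of perturbed genes should be governed by the maximum in-degree rather than by the size of the network. Their guarantee assumes noiseless data, a known response function, exact first-order expansions, a known zero pattern and an expansion property of the links leaving the perturbed genes. Their RIDS algorithm also handles noise and unknown kinetic parameters, but without a guarantee.

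Later work on identifiability leaves this gap open. For known acyclic graphs with unknown nonlinear dynamics, Vizuete and Hendrickx \cite{vh1,vh2} show that it suffices to have vertex-disjoint paths from the excited nodes to all the regulators of each node, as in the linear theory \cite{hgb}. This takes at least as many excited nodes as the maximum in-degree, and they point out that it is not necessary for additive models. Vanelli and Hendrickx \cite{vanelli} need one excitation per source component for local identifiability, when both the graph and the nonlinearity are known. Few interventions can also suffice for linear or low-rank stochastic dynamics \cite{sal,zweig}, where the stationary fluctuations carry additional information. Sontag's bound of $2r+1$ experiments \cite{sontag} concerns models with $r<\infty$ parameters. We are not aware of an earlier guarantee for an unknown graph and nonparametric kinetics from a bounded number of deterministic steady states.

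Here we overcome both obstacles for networks with additive regulation. When two genes are perturbed jointly, the steady states sweep out a surface. Such surfaces have been used empirically as indicators of connectivity \cite{lehar}. On a curve, any monotone coordinate is a function of any other. On a surface, an identity $x_i=\sum_t g_t(x_t)$ is heavily overdetermined. These identities are the \emph{abelian relations} of web geometry \cite{henaut,pp}, and a generic web has none. The web of a GRN is not generic, since every unclamped gene contributes a relation and feedback couples them all. Our task is to rule out the false relations, with a margin that does not decay exponentially in $n$.

Theorem~\ref{thm:main} does this for every sparse graph whose genes are reachable from the two perturbed ones. It assumes contractive dynamics and kinetics that is slightly randomized in the sense of smoothed analysis \cite{st}. It recovers the graph up to bottlenecks from a number of noisy experiments that does not depend on $n$. Proposition~\ref{prop:lower} shows that bottlenecks cannot be resolved and that one gene is not enough, and gives lower bounds on the precision. Theorem~\ref{thm:hill} is a noiseless counterpart for the Hill family of \cite{rids}, with basal rates and generic parameters, on graphs without bottlenecks or self-links.

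\medskip
\noindent\textbf{Notations.} We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|_\infty$ for the sup norm of a vector or a function. For a polynomial $P$ in $s=(s_1,s_2)$, $[P]_k$ is its homogeneous part of degree $k$ and $\|P\|$ is the sum of the absolute values of its coefficients. Linear forms are identified with their coefficient vectors, and $\ell\wedge\ell'$ is the determinant of two such vectors in $\RR^2$. In the proofs, constants in $O(\cdot)$ depend only on the numbers $\theta,L$ of H\ref{ass:1}.

\section{Method \& Main Results}
Let $G=([n],E)$, $n\ge3$, be a directed graph in which $(i,j)\in E$ means that gene $j$ regulates gene $i$. Paths run from regulators to targets. Put $\cN_i=\{j:(i,j)\in E\}$ and let $d\ge2$ be an upper bound on all $|\cN_i|$. Cycles and self-links are allowed. Genes $1$ and $2$ are the \emph{probes}, and an experiment clamps them at $z=(z_1,z_2)$. Clamping cuts their incoming links, so we set $\cN_1=\cN_2=\emptyset$. Throughout, every gene is reachable from a probe. The other genes obey
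\begin{equation}\label{eq:dyn}
\dot x_i=-x_i+\sum_{j\in\cN_i}f_{ij}(x_j),\qquad i\ge3,
\end{equation}
where both $E$ and the functions $f_{ij}$ are unknown. The model of \cite{rids} has this form with $f_{ij}=A_{ij}h(\cdot\,;{\bm b}_i)$. We scale expression levels to $[0,1]$ and set $M=2d^2$.

\begin{assumption}\label{ass:1}
Each $f_{ij}$ is in $C^{M+1}[0,1]$. There are $\theta\in(0,1)$ and $L\ge1$ such that, for every $i\ge3$, the function $\sum_jf_{ij}(x_j)$ maps $[0,1]^n$ into $(0,1)$, and
\[
\sum_j\|f_{ij}'\|_\infty\le\theta,\qquad \sum_j\|f^{(k)}_{ij}\|_\infty\le k!\,L^{k+1}\quad(0\le k\le M+1).
\]
\end{assumption}
Under H\ref{ass:1} the steady-state equations define a contraction. Hence each $z\in[0,1]^2$ has a unique steady state ${\bm x}(z)$, which is a $C^{M+1}$ function of $z$.

We say that $v$ \emph{dominates} $a$ if every path from a probe to $a$ contains $v$. The dominators of $a$, which include $a$ itself, are totally ordered by domination \cite{lt}.

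\begin{Def}
The \emph{gate} $\gamma(a)$ of gene $a$ is its dominator nearest to the probes. A gene with $\gamma(a)=a$ is called a gate. A \emph{module} consists of all genes with a given gate. The \emph{reduced graph} $G^\flat$ has the regulator sets $\cN_i^\flat=\{\gamma(j):j\in\cN_i\}$.
\end{Def}
A gene that is not a gate lies behind a bottleneck, and $G^\flat=G$ exactly when every regulator is a gate. By Menger's theorem, genes $a,b$ lie in different modules if and only if there are two vertex-disjoint paths from $\{1,2\}$ to $\{a,b\}$. Let $D\ge1$ be such that, for each such pair, the two paths can be chosen with at most $D$ links in total.

We first record what the experiments cannot reveal.

\begin{Prop}\label{prop:lower}
Assume H\ref{ass:1}. There is $L_1=L_1(\theta,L)\ge L$ such that each of the following networks exists and satisfies H\ref{ass:1} with constants $\theta,L_1$.
\begin{itemize}
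\item[(a)] A network with graph $G^\flat$ and the same steady state for every $z$. The same holds with one probe in place of two, and $G^\flat$ is then a star.
\item[(b)] If some gene is at distance $\Delta\ge1$ from the probes, a network with a different reduced graph whose steady states are all within $2\theta^\Delta/(1-\theta)$ of the true ones.
\item[(c)] Given $K$ experiments and $m\ge2$ unclamped genes, no transposition of which is an automorphism of $G^\flat$, a network with a different reduced graph whose $K$ steady states are within $2m^{-1/K}$ of the true ones.
\end{itemize}
\end{Prop}
Distances are in the sup norm, and the proof is in Appendix~\ref{app:prop}. By (a), the steady states cannot certify any graph other than $G^\flat$, so we take $G^\flat$ as the goal.

\subsection{DoUble-perturbation Estimation of Topology (DUET) method}
The method uses $d,\theta,L$ and one small parameter $\eta$. Put $r=\eta^{4M^2}$ and $\tau=\eta^{5M^2}$. Fix $z\in[0,1/2]^2$, and clamp the probes at $z+\tau(p,q)$ for each $(p,q)$ in
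\[
\cI=\{(p,q)\in\mathbb{Z}_{\ge0}^2:\ p+q\le M,\ \min(p,q)\le d\}.
\]
The number of experiments is
\begin{equation}\label{eq:K}
K=|\cI|=(d+1)(4d^2-2d+1),
\end{equation}
which equals $39$ for $d=2$ and $124$ for $d=3$. Let $\tilde x_a(p,q)$ be the measured level of gene $a$, and let $\Delta_1,\Delta_2$ be the forward differences in $p$ and $q$. Form the polynomials
\[
\hat X_a(s)=\sum_{(p,q)\in\cI\setminus\{(0,0)\}}\frac{\Delta_1^p\Delta_2^q\,\tilde x_a(0,0)}{p!\,q!\,\tau^{p+q}}\;s_1^ps_2^q,\qquad \hat\ell_a=[\hat X_a]_1 .
\]
Let $\|P\|_\cI$ be the sum of the absolute values of the coefficients of $P$ indexed by $\cI$. As $\cI$ is closed under decreasing $p$ or $q$, the differences use only measured points, and $\|\cdot\|_\cI$ is submultiplicative.

\begin{center}
\fbox{\begin{minipage}{.92\linewidth}
\textbf{Step 1.} Group $a$ with $b$ when $|\hat\ell_a\wedge\hat\ell_b|<\eta/2$. In each group, declare the gene with the largest $\|\hat\ell_a\|$ to be the gate.

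\smallskip
\textbf{Step 2.} For each $i\ge3$, output a smallest set $T$ of at most $d$ gates for which there are numbers $g_{t,k}$ with
\begin{equation}\label{eq:lp}
\Big\|\hat X_i-\sum_{t\in T}\sum_{k=1}^Mg_{t,k}\hat X_t^{\,k}\Big\|_\cI\le\frac r2,\qquad
\sum_{t\in T}|g_{t,1}|\le\theta,\qquad |g_{t,k}|\le L_1^{k+1}.
\end{equation}
\end{minipage}}
\end{center}
For each $T$, \eqref{eq:lp} is a linear program with $O(d^3)$ variables.

\subsection{A guarantee for GRN recovery from noisy data}
Some genericity is needed, since otherwise a function $f_{ij}$ could be constant, or two unrelated genes could respond identically. We let an adversary choose the graph and the kinetics, and then add a random polynomial to each function, as in the theory of prevalence \cite{syc}.

\begin{assumption}\label{ass:2}
For $(i,j)\in E$ we have $f_{ij}(x)=f^0_{ij}(x)+\sum_{k=0}^M\xi_{ij,k}x^k$. The $f^0_{ij}$ are fixed and unknown. The $\xi_{ij,k}$ are independent, with densities at most $1/\sigma$ for some $\sigma\le1/2$. Almost surely, H\ref{ass:1} holds with fixed constants $\theta,L$.
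\end{assumption}
For example, one may start from any network satisfying H\ref{ass:1}, enlarge $\theta$ and $L$ slightly, and take $\xi_{ij,k}$ uniform on $[-\sigma/2,\sigma/2]$ for any sufficiently small $\sigma$.

\begin{Theorem}\label{thm:main}
There is $C=C(\theta,L)$ with the following property. Assume H\ref{ass:2}, let $\delta\in(0,1)$, and run DUET with
\begin{equation}\label{eq:eta}
\eta=\delta^2\,n^{-Cd}\,\sigma^{Cd^4D}.
\end{equation}
Put $\epsilon=\tau^{M+1}$, so that
\[
\log(1/\epsilon)=O\big(d^{10}D\log(1/\sigma)+d^7\log(n/\delta)\big).
\]
With probability at least $1-\delta$, the following hold for all measurement errors of size at most $\epsilon$.
\begin{itemize}
\item[(i)] DUET outputs $\cN_i^\flat$ for every $i\ge3$. In particular, if every regulator is a gate, the $K$ experiments in \eqref{eq:K} recover the directed graph $G$ exactly.
\item[(ii)] If every regulator is a gate, and each unclamped regulator of $i$ has a regulator outside $\cN_i$, then the solution of \eqref{eq:lp} satisfies $|g_{t,1}-f'_{it}(x_t(z))|\le\eta$ for all $t\in\cN_i$.
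\end{itemize}
\end{Theorem}
The proof is in Appendix~\ref{app:main}.

Together with Proposition~\ref{prop:lower}(a), the theorem characterizes the graphs that two given genes determine: they are those in which every regulator is a gate. If the unclamped network stays strongly connected after deleting any one gene, then every pair of genes qualifies. A second pair then reveals the regulators of the first. The condition on $\cN_i$ in (ii) cannot be dropped. If an unclamped $t\in\cN_i$ has $\cN_t\subseteq\cN_i$, adding a small multiple of the equation of $t$ to that of $i$ changes $f'_{it}$ and preserves all steady states.

Now fix $d,\theta,L,\sigma,\delta$. The method needs $O(D+\log n)$ correct digits. By Proposition~\ref{prop:lower}(b,c), this is optimal up to a constant factor for a bounded number of experiments, whenever $D=O(\Delta+\log n)$ and $m\ge n^{\Omega(1)}$. If $D=O(\log n)$, the tolerated error is inverse polynomial in $n$. Polynomially many replicates of the same $K$ experiments then overcome independent Gaussian noise of constant variance.

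\subsection{Hill networks without a stability assumption}
Theorem~\ref{thm:main} uses the contraction to orient the links, and the random terms move the kinetics out of the Hill family. For exact data on a graph without bottlenecks or self-links, neither is needed. Consider the response functions fitted in \cite{rids}, with basal rates $\nu_i$ added:
\begin{equation}\label{eq:hill}
x_i=\nu_i+\sum_{j\in\cN_i}A_{ij}h_i(x_j),\qquad h_i(x)=\frac{x^{\beta_i}}{1+\kappa_ix^{\beta_i}},\qquad i\ge3.
\end{equation}
Here $\beta_i,\kappa_i>0$, and $\nu_i$ and $A_{ij}$, $(i,j)\in E$, are real. The in-degrees are unrestricted, and there may be several steady states.

\begin{Theorem}\label{thm:hill}
Suppose that $G$ has no self-links and that every gene is a gate. For Lebesgue-almost every $(z,\nu,A,\beta,\kappa)$, every positive solution $\bar{\bm x}$ of \eqref{eq:hill} with $(\bar x_1,\bar x_2)=z$ is nondegenerate, and so lies on a local surface of steady states parametrized by the probes. On this surface:
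\begin{itemize}
\item[(i)] If $C^\infty$ functions $g_1,\dots,g_n$ satisfy $\sum_tg_t(x_t)=0$ near $\bar{\bm x}$, then there are constants $\lambda_1=\lambda_2=0,\lambda_3,\dots,\lambda_n$ such that, for every $t$ and all $x$ near $\bar x_t$,
\begin{equation}\label{eq:rigid}
g_t'(x)=\lambda_t-\sum_{m:\,t\in\cN_m}\lambda_mA_{mt}h_m'(x).
\end{equation}
\item[(ii)] For $i\ge3$ and $T\subseteq[n]\setminus\{i\}$, an identity $x_i=\sum_{t\in T}g_t(x_t)$ with $C^\infty$ functions holds near $\bar{\bm x}$ if and only if $T\supseteq\cN_i$.
\end{itemize}
\end{Theorem}
The proof is in Appendix~\ref{app:hill}. Part (i) says that every additive identity is a linear combination of the equations \eqref{eq:hill}. Since the competing functions are arbitrary, an arbitrarily small patch of the surface determines $G$, even for an observer who does not know that the kinetics is of Hill type.

\section{Discussions}
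\noindent\textbf{Computational Complexity.} DUET solves at most $n(n+1)^d$ linear programs, and the genes can be treated in parallel. The proof shows that \eqref{eq:lp} is feasible exactly when $T\supseteq\cN_i^\flat$. Without sparsity one may therefore take $d=n$ and omit one gate at a time. Two probes still suffice, with $O(n^3)$ experiments, polynomially many digits and at most $n^2$ linear programs.

\medskip
\noindent\textbf{Limitations.} We require additive regulation, measurements of all genes, and graded joint control of the two probes. The clamp levels are very closely spaced, and the dependence of the precision on $d$ is far beyond laboratory accuracy. Theorem~\ref{thm:main} is thus a statement about scaling, and we report no numerical tests. We do not know whether the order $d^3$ is optimal, or whether a similar noise bound holds for exact Hill kinetics.

\medskip
\noindent\textbf{Conclusions.} Under our assumptions, neither the size nor the in-degree of a GRN controls the number of genes that must be perturbed. The in-degree bounds the number of doses, the path lengths govern the precision, and the bottlenecks determine what can be learned at all.

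\appendix

\section{Proof of Proposition~\ref{prop:lower}}\label{app:prop}
At a point $z$, write $\bar{\bm x}={\bm x}(z)$. Let $X_a$ be the Taylor polynomial of degree $M+1$ of $s\mapsto x_a(z+s)-\bar x_a$, and let $\ell_a=[X_a]_1$. For $e=(i,j)\in E$ put $\alpha_{e,k}=f_{ij}^{(k)}(\bar x_j)/k!$. For $i\ge3$ and $1\le k\le M+1$, the steady-state equations give
\begin{equation}\label{eq:rec}
[X_i]_k=\sum_{j\in\cN_i}\sum_{q=1}^k\alpha_{(i,j),q}\,[X_j^q]_k .
\end{equation}

\begin{Lemma}\label{lem:basic}
Assume H\ref{ass:1}. There are functions $\psi_a:[0,1]\to[0,1]$ with $x_a(z)=\psi_a(x_{\gamma(a)}(z))$ for all $z$. If $a$ is a gate then $\psi_a$ is the identity, and otherwise $\|\psi_a'\|_\infty\le\theta$. Moreover $\|\ell_a\|\le1$, and there is $\Lambda=\Lambda(\theta,L)\ge1$ such that, at every point,
\[
\|[X_a]_k\|\le\Lambda^k,\qquad |\psi_a^{(k)}|/k!\le\Lambda^k\qquad(1\le k\le M+1).
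\]
\end{Lemma}
\textbf{Proof.} Suppose that $a$ is not a gate and $j\in\cN_a$. Any path from a probe to $j$ extends to a walk to $a$, so it contains $\gamma(a)$. Hence $\gamma(j)=\gamma(a)$. The equations of the non-gates in a module therefore form a contraction whose only input is the level of the gate. Its solution defines the $\psi_a$. The largest $|\psi_a'|$ over these genes, say $y$, satisfies $y\le\theta\max(1,y)$, so $y\le\theta$. In the same way $\|\ell_a\|\le1$.

Put $y_k=\max_a\|[X_a]_k\|$. For $k\ge2$, \eqref{eq:rec} bounds $(1-\theta)y_k$ by the coefficient of $t^k$ in $\sum_{q\ge2}L^{q+1}(\sum_{m<k}y_mt^m)^q$. By induction, $y_k$ is at most the $k$th coefficient of the solution $Y(t)$, $Y(0)=0$, of
\[
Y=t+\frac{L^3Y^2}{(1-\theta)(1-LY)} .
\]
This solution is analytic at $0$ by the implicit function theorem, which gives $\Lambda$. The same recursion bounds the $\psi_a$. \qed

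For (a), set
\begin{equation}\label{eq:flat}
f^\flat_{iv}=\sum_{j\in\cN_i:\ \gamma(j)=v}f_{ij}\circ\psi_j,\qquad v\in\cN_i^\flat .
\end{equation}
The range condition, the bound for $k=0$ and the bound $\theta$ are preserved. For $k\ge1$,
\[
\sum_v\|(f^\flat_{iv})^{(k)}\|_\infty/k!\le\sum_{q=1}^kL^{q+1}\binom{k-1}{q-1}\Lambda^k\le L_1^{k+1},\qquad L_1:=2\Lambda L .
\]
The vector ${\bm x}(z)$ solves the new equations, so it is their unique steady state. The argument is unchanged for a single probe, which dominates every gene.

For (b), induction on $k$ shows that the level of a gene at distance at least $k$ varies by at most $\theta^k$ over all $z$. Let $i$ be at distance $\Delta$, and choose a probe $c$ with $\cN_i^\flat\ne\{c\}$. Replace the equation of $i$ by $x_i=\bar x_i+\zeta x_c$, where $0<\zeta<\min(\theta^\Delta,1-\bar x_i)$. The old steady states solve the new equations up to an error $2\theta^\Delta$, and contraction gives the claim.

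For (c), divide $[0,1]^K$ into $q^K<m$ equal cubes, where $q=\lceil m^{1/K}\rceil-1\ge m^{1/K}/2$. The profiles of two of the $m$ genes fall in the same cube. Exchange the names of these two genes. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\textbf{Proof Outline.} We first show that the Taylor coefficients $\alpha_{e,k}$ can be treated as independent, although the point of expansion is random. It follows that genes in different modules have transversal gradients. The main step shows that an additive fit which is accurate on the observed surface must remain accurate, to first order, under perturbations of certain genes that were never perturbed. A maximum principle then rules out every fit that omits a regulator.

We keep the notation of Appendix~\ref{app:prop}. Let ${\bm J}$ have entries $J_{ij}=\alpha_{(i,j),1}$ on $E$ and zero elsewhere, and put ${\bm\Gamma}=({\bm I}-{\bm J})^{-1}$. Then $\ell_a=\Gamma_{a1}s_1+\Gamma_{a2}s_2$. We take $C$ in \eqref{eq:eta} so large that $1/\eta$ exceeds $2n$, $2/(1-\theta)$ and each quantity of size $e^{O(M^2)}$ below.

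\subsection{Decoupling and transversality}
\begin{Lemma}\label{lem:dens}
There is $Q=\sigma^{-O(M^2)}$ with the following property. Let $F\subseteq E$, and condition on the random coefficients of all links outside $F$. Then $\bar{\bm x}$ and all $\alpha_{e,k}$ with $e\notin F$ are functions of $(\alpha_{e,0})_{e\in F}$. The law of $\alpha_F=(\alpha_{e,k})_{e\in F,\,0\le k\le M}$ is at most $Q^{|F|}$ times the uniform distribution on the box $\prod_{e,k}[-L^{k+1},L^{k+1}]$.
\end{Lemma}
\textbf{Proof.} Take two realizations $\xi_F,\tilde\xi_F$ that satisfy H\ref{ass:1}, with steady states $\bar{\bm x},\bar{\bm y}$. Subtracting their equations gives
\[
(1-\theta)\|\bar{\bm x}-\bar{\bm y}\|_\infty\le d\,\max_{e\in F}|\alpha_{e,0}-\tilde\alpha_{e,0}| .
\]
This proves the first claim. For $e=(i,j)\in F$, the difference $f_e-\tilde f_e$ is a polynomial of degree at most $M$. Its $k$th Taylor coefficient at $\bar x_j$ has absolute value at most
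\[
|\alpha_{e,k}-\tilde\alpha_{e,k}|+(k+1)L^{k+2}|\bar x_j-\bar y_j| .
\]
Re-expanding at $0$ costs a factor of at most $2^{M+1}$. Hence $\|\xi_F-\tilde\xi_F\|_\infty\le e^{O(M)}\|\alpha_F-\tilde\alpha_F\|_\infty$.

So $\alpha_F\mapsto\xi_F$ is well defined and Lipschitz in the sup norm on the set of attained values. It multiplies Lebesgue measure by at most $e^{O(M)(M+1)|F|}$. The density of $\xi_F$ is at most $\sigma^{-(M+1)|F|}$. The box contains $\alpha_F$ and has volume $e^{O(M^2)|F|}$. Multiplying these three bounds proves the lemma. \qed

The next lemma is a quantitative form of the classical relation between disjoint paths and generic rank; see \cite{hgb}. Let $\mathcal E$ be the event that $|\ell_a\wedge\ell_b|\ge\eta$ for all $a,b$ in different modules.

\begin{Lemma}\label{lem:trans}
The event $\mathcal E$ fails with probability at most $n^2(3Q)^D\eta^{1/2}$.
\end{Lemma}
\textbf{Proof.} Take two disjoint paths from $\{1,2\}$ to $\{a,b\}$, with link set $F$ and vertex set $W$, such that $|F|\le D$. Then $|W|=|F|+2$. Condition as in Lemma~\ref{lem:dens}.

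By Jacobi's identity, $(\ell_a\wedge\ell_b)\det({\bm I}-{\bm J})$ is, up to sign, the minor of ${\bm I}-{\bm J}$ with rows $1,2$ and columns $a,b$ deleted. This minor is affine in each $J_e$, $e\in F$. The links of $F$ occupy each row in $W\setminus\{1,2\}$ and each column in $W\setminus\{a,b\}$ exactly once. So the coefficient of $\prod_{e\in F}J_e$ is $\pm\det({\bm I}-{\bm J}_{UU})$, where $U=[n]\setminus W$.

By the Schur complement formula, $\det({\bm I}-{\bm J})=\det({\bm I}-{\bm J}_{UU})\det({\bm I}-{\bm S})$, where
\[
{\bm S}={\bm J}_{WW}+{\bm J}_{WU}({\bm I}-{\bm J}_{UU})^{-1}{\bm J}_{UW}.
\]
Extend a vector on $W$ by solving ${\bm w}={\bm J}{\bm w}$ on $U$. By H\ref{ass:1} this does not increase its sup norm, and ${\bm S}{\bm w}_W=({\bm J}{\bm w})_W$. Thus ${\bm S}$ has spectral radius at most $\theta$, and $|\det({\bm I}-{\bm S})|\le2^{|W|}$. Therefore
\[
|\ell_a\wedge\ell_b|\ge2^{-|F|-2}\,\big|P\big((\alpha_{e,1})_{e\in F}\big)\big| ,
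\]
where $P$ is multi-affine, its top coefficient is $1$, and its other coefficients depend only on $(\alpha_{e,0})_{e\in F}$.

If $t$ is uniform on an interval of length at least $2$, then $\mathbb E|c_1t+c_0|^{-1/2}\le2|c_1|^{-1/2}$. Applying this to one variable at a time gives $\mathbb E|P|^{-1/2}\le2^{|F|}$ under the uniform distribution. By Markov's inequality and Lemma~\ref{lem:dens},
\[
\Pr(|\ell_a\wedge\ell_b|<\eta)\le Q^{|F|}\,2^{|F|}\,(2^{|F|+2}\eta)^{1/2}\le2(3Q)^D\eta^{1/2}.
\]
There are at most $n^2/2$ pairs. \qed

\subsection{Accurate fits predict unperformed perturbations}
Fix $i\ge3$ and a set $T$ of at most $d$ gates. For $g=(g_0,(g_{t,k})_{t\in T,\,1\le k\le M})$ define
\[
R_g=g_0X_i-\sum_{t\in T}\sum_{k=1}^Mg_{t,k}X_t^k,\qquad
\lambda_l(g)=g_0\Gamma_{il}-\sum_{t\in T}g_{t,1}\Gamma_{tl}.
\]
Here $R_g$ is the residual of the fit, and $\lambda_l(g)$ is the rate at which the residual would change under a small input to gene $l$. Lemma~\ref{lem:basic} gives
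\begin{equation}\label{eq:Rbound}
\|R_g\|_\cI\le e^{O(M^2)}\|g\|_\infty\le\|g\|_\infty/\eta .
\end{equation}

\begin{Lemma}\label{lem:key}
Let $e=(l,j)\in E$ with $\gamma(j)\notin T$. On $\mathcal E$, outside an event of probability at most $MQ\eta$, every $g$ with $\|g\|_\infty\le L_1^{M+1}$ and $\|R_g\|_\cI\le r$ satisfies $|\lambda_l(g)|\le\eta^2$.
\end{Lemma}
\textbf{Proof.} Condition as in Lemma~\ref{lem:dens} with $F=\{e\}$, and write $\alpha_k=\alpha_{e,k}$. The matrix ${\bm\Gamma}$ and the event $\mathcal E$ are determined by $\alpha_0,\alpha_1$. We work on $\mathcal E$.

\emph{Step 1: separating the genes.} The genes in $T^+=T\cup\{j\}$ lie in different modules. Fix $t\in T^+$ and $d\le k\le M$. Some probe is outside the module of $t$, so there is a coordinate vector ${\bf e}$ with $|\ell_t({\bf e})|\ge\eta$. Choose $v_1,\dots,v_k\in\RR^2$ as follows. For each $t'\in T^+\setminus\{t\}$, take $\ell_{t'}$ rotated by a right angle. This gives at most $d$ vectors; let all the others equal ${\bf e}$. Then $\|v_m\|_\infty\le1$ and $|\ell_t(v_m)|\ge\eta$ for all $m$. Define
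\[
\pi_{t,k}(P)=\frac{(\partial_{v_1}\cdots\partial_{v_k}P)(0)}{k!\,\ell_t(v_1)\cdots\ell_t(v_k)} .
\]
This functional depends only on $[P]_k$. For $t'\in T^+$, it sends $\ell_{t'}^k$ to $1$ if $t'=t$ and to $0$ otherwise. On a monomial the numerator is at most $k!$ in absolute value, and it vanishes when both exponents exceed $d$. Hence
\begin{equation}\label{eq:pi}
|\pi_{t,k}(P)|\le\eta^{-M}\|P\|_\cI .
\end{equation}

\emph{Step 2: eliminating the high orders of the fit.} Let $g^{<k}$ be $g$ with all $g_{t,q}$, $q\ge k$, set to zero. For $d\le k\le M$,
\begin{equation}\label{eq:tri}
\pi_{t,k}(R_g)=\pi_{t,k}(R_{g^{<k}})-g_{t,k}\quad(t\in T),\qquad
\pi_{j,k}(R_g)=\pi_{j,k}(R_{g^{<k}}).
\end{equation}
Call $u=g^{<d}$ the low part of $g$. It lies in $\RR^m$ with $m\le d(d-1)+1$. Since $d\ge2$, $\lambda:=\lambda_l$ is a linear form in $u$. By \eqref{eq:tri}, each $u$ has a unique completion $\hat u$, linear in $u$, such that $\pi_{t,k}(R_{\hat u})=0$ for all $t\in T$ and $d\le k\le M$. Define linear forms
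\[
\omega_k(u)=\pi_{j,k}(R_{\hat u}),\qquad d\le k\le M .
\]
There are $N=M-d+1\ge2m$ of them.

Put $B=\eta^{-M(M+2)}$. By \eqref{eq:Rbound}--\eqref{eq:tri}, each order increases the sup norm of the completion by a factor of at most $\eta^{-M-1}$. So $|\omega_k(u)|\le B\|u\|_\infty$, and $\|\omega_k\|_2\le B$.

Now let $\|R_g\|_\cI\le r$, let $u$ be the low part of $g$, and put $\tilde g=g-\hat u$. Applying \eqref{eq:tri} to $\tilde g$ bounds both $|\tilde g_{t,k}|$ and $|\omega_k(u)|$ by $\eta^{-M}r+\eta^{-M-1}\|\tilde g^{<k}\|_\infty$. Since $\tilde g^{<d}=0$, induction bounds them by $\eta^{-(M+2)(k-d+1)}r$. Thus
\begin{equation}\label{eq:small}
|\omega_k(u)|\le Br,\qquad d\le k\le M .
\end{equation}

\emph{Step 3: fresh randomness at each order.} By \eqref{eq:rec}, the parts $[X_a]_q$ with $q<k$ are determined by $\alpha_0,\dots,\alpha_{k-1}$. For $k\ge2$, the coefficient $\alpha_k$ enters \eqref{eq:rec} only in row $l$, through the term $\alpha_k\ell_j^k$. Therefore
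\[
[X_a]_k=\alpha_k\Gamma_{al}\,\ell_j^k+(\text{a function of }\alpha_0,\dots,\alpha_{k-1}).
\]
The functionals $\pi_{t,k}$, the map $u\mapsto\hat u^{<k}$ and the forms $[X_t^q]_k$ with $q\ge2$ also depend only on $\alpha_0,\dots,\alpha_{k-1}$. It follows that
\begin{equation}\label{eq:fresh}
\omega_k=\chi_k+\alpha_k\lambda,
\end{equation}
where $\chi_k$ is determined by $\alpha_0,\dots,\alpha_{k-1}$.

\emph{Step 4: a determinant potential.} We use the potential familiar from linear bandits \cite{aps}. Assume $\lambda\ne0$, as otherwise there is nothing to prove. Put ${\bm V}_{d-1}=B^2r^2{\bm I}_m$ and ${\bm V}_k={\bm V}_{k-1}+\omega_k\omega_k^\top$. By \eqref{eq:fresh}, $\omega_k^\top{\bm V}_{k-1}^{-1}\omega_k$ is a nonnegative quadratic in $\alpha_k$, with leading coefficient $\lambda^\top{\bm V}_{k-1}^{-1}\lambda$. Its minimizer $\alpha_k^*$ depends only on $\alpha_0,\dots,\alpha_{k-1}$.

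By Lemma~\ref{lem:dens}, outside an event of probability $MQ\eta$ we have $|\alpha_k-\alpha_k^*|\ge\eta$ for all $d\le k\le M$. This event does not depend on $g$. Outside it,
\[
\frac{\det{\bm V}_k}{\det{\bm V}_{k-1}}=1+\omega_k^\top{\bm V}_{k-1}^{-1}\omega_k\ge\eta^2\,\lambda^\top{\bm V}_M^{-1}\lambda .
\]
Multiply over $k$, and use $\|\omega_k\|_2\le B$ and $m\le N/2$:
\[
(\eta^2\,\lambda^\top{\bm V}_M^{-1}\lambda)^N\le(1+N/r^2)^{N/2},
\qquad\text{so}\qquad
\lambda^\top{\bm V}_M^{-1}\lambda\le\frac{\sqrt{N+1}}{\eta^2r}.
\]
For $g$ as in the lemma, \eqref{eq:small} gives $u^\top{\bm V}_Mu\le B^2r^2(\|u\|_2^2+N)$. By Cauchy--Schwarz,
\[
\lambda(u)^2\le\eta^{-2}B^2r\,\sqrt{N+1}\,(\|u\|_2^2+N)\le\eta^{-3}B^2r=\eta^{2M^2-4M-3}\le\eta^4,
\]
since $M\ge8$. \qed

\subsection{Correctness of DUET}
There are at most $n^{2d+3}$ triples $(i,T,e)$. Hence $\mathcal E$ and all instances of Lemma~\ref{lem:key} hold except with probability
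\[
n^2(3Q)^D\eta^{1/2}+n^{2d+3}MQ\eta ,
\]
which is at most $\delta$ when $C$ is large. The rest of the proof is deterministic.

\emph{Estimation error.} Measurement errors change each coefficient of $\hat X_a$ by at most $2^M\epsilon\tau^{-M}=2^M\tau$. Without them, the coefficient of $s_1^ps_2^q$ is an average of $\partial_1^p\partial_2^qx_a/(p!q!)$ over points within $M\tau$ of $z$. By Lemma~\ref{lem:basic}, $\|\hat X_a-X_a\|_\cI\le e^{O(M)}\tau\le\eta^3$. Let $\hat R_g$ be $R_g$ with $\hat X$ in place of $X$. Submultiplicativity gives
\begin{equation}\label{eq:err}
\|\hat R_g-R_g\|_\cI\le e^{O(M^2)}\tau\le r/2\qquad\text{whenever }\|g\|_\infty\le L_1^{M+1}.
\end{equation}

\emph{Step 1 finds the gates.} Within a module $\ell_a\wedge\ell_b=0$, and between modules $|\ell_a\wedge\ell_b|\ge\eta$. So the groups are the modules. A gate $v$ has $\|\ell_v\|\ge\eta$, and the other genes of its module have $\|\ell_a\|\le\theta\|\ell_v\|$. The gap $(1-\theta)\eta$ exceeds $2\eta^3$, so $v$ is selected.

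\emph{The true set is feasible.} For $T=\cN_i^\flat$, let $g_0=1$ and let $g_{t,k}$ be the Taylor coefficients at $\bar x_t$ of the functions \eqref{eq:flat}. Then $\|R_g\|_\cI=0$. By \eqref{eq:err} and Proposition~\ref{prop:lower}(a), $g$ satisfies \eqref{eq:lp}.

\emph{Every feasible set contains it.} Let $T$ and $g$ satisfy \eqref{eq:lp}, with $g_0=1$. Then $\|R_g\|_\cI\le r$ by \eqref{eq:err}. Put
\[
\mathcal O=\{1,2\}\cup\{l\ge3:\ \cN_l^\flat\not\subseteq T\}.
\]
We have $|\lambda_l(g)|\le\eta^2$ for all $l\in\mathcal O$. For $l\ge3$ this is Lemma~\ref{lem:key}, and $\lambda_1(g),\lambda_2(g)$ are the coefficients of $[R_g]_1$.

Fix $o\in\mathcal O$. Let ${\bm w}$ equal $1$ at $o$, vanish on the rest of $\mathcal O$, and satisfy ${\bm w}={\bm J}{\bm w}$ off $\mathcal O$. By H\ref{ass:1} this vector exists, and $\|{\bm w}\|_\infty\le1$. Writing ${\bm w}={\bm\Gamma}({\bm I}-{\bm J}){\bm w}$, we obtain
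\begin{equation}\label{eq:max}
\Big|w_i-\sum_{t\in T}g_{t,1}w_t\Big|=\Big|\sum_{l\in\mathcal O}\lambda_l(g)\,[({\bm I}-{\bm J}){\bm w}]_l\Big|\le2n\eta^2\le\eta .
\end{equation}
If $i\in\mathcal O$, the choice $o=i$ makes the left side at least $1-\theta>\eta$, a contradiction. Hence $\cN_i^\flat\subseteq T$, which proves (i).

Under the assumptions of (ii), $T=\cN_i\subseteq\mathcal O$ and $i\notin\mathcal O$. For $o=t\in T$ we get $w_i=J_{it}$, and \eqref{eq:max} reads $|J_{it}-g_{t,1}|\le\eta$. \qed

\section{Proof of Theorem~\ref{thm:hill}}\label{app:hill}
\textbf{Proof Outline.} An additive relation has a sensitivity $\lambda_m$ to an input at each gene $m$, and we must show that these sensitivities are constant on the surface. By analyticity we may work where the level of one regulator $l$ is close to zero. There the powers $x_l^{\beta_m}$ behave as independent variables, which forces $\lambda_m$ to be a function of $x_l$ for each target $m$ of $l$. Each unclamped gene has two regulators, so $\lambda_m$ is constant.

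\subsection{The space of relations}
Let $\Omega$ be the connected open set of points $\mathsf p=({\bm x},A,\beta,\kappa)$ with ${\bm x},\beta,\kappa$ positive. Each point determines the vector $\nu$ for which ${\bm x}$ solves \eqref{eq:hill}. Define ${\bm J},{\bm\Gamma},\ell_a$ as before, and let $X_a$ now be the full Taylor series.

Let $\Omega_1$ be the set where $\det({\bm I}-{\bm J})\ne0$ and $\ell_a\wedge\ell_b\ne0$ for all $a\ne b$. Each condition is the nonvanishing of a minor of ${\bm I}-{\bm J}$, which is analytic on $\Omega$. The minor is nonzero when $A$ is supported on two disjoint paths to $\{a,b\}$. So $\Omega_1$ is open and has full measure.

For $\mathsf p\in\Omega_1$ put
\[
\cK_k(\mathsf p)=\Big\{(g_{t,q})_{t\in[n],\,1\le q\le k}:\ \sum_{t,q}g_{t,q}X_t^q=O(|s|^{k+1})\Big\}.
\]
For $k\ge n-1$ the forms $\ell_1^k,\dots,\ell_n^k$ are linearly independent, so truncation $\cK_k\to\cK_{k-1}$ is injective. After clearing powers of $\det({\bm I}-{\bm J})$, $\cK_k$ is the kernel of a matrix that is analytic on $\Omega$. Its dimension therefore takes its minimum value $\rho_k$ on an open set of full measure. The sequence $\rho_k$ is eventually nonincreasing, hence constant from some $k_0\ge n$ on.

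Let $\Omega_2\subseteq\Omega_1$ be the open set of full measure where $\dim\cK_{k_0}=\rho_{k_0}$. There every injection $\cK_k\to\cK_{k_0}$, $k\ge k_0$, is onto. So each element of $\cK_{k_0}$ extends to a formal relation $\sum_tg_t(x_t)=0$.

Formal relations converge and can be continued. We recall this classical argument \cite{henaut,pp}. Let ${\bm Z}=(g_t^{(q)}(x_t))_{t\in[n],\,1\le q\le n-2}$. The forms $\ell_t^{n-1}$ are independent, so the $n$ derivatives of order $n-1$ of the relation express each $g_t^{(n-1)}(x_t)$ linearly in ${\bm Z}$. Thus $\mathrm d{\bm Z}=\Theta{\bm Z}$, where $\Theta$ is a matrix of one-forms that is analytic wherever the surface lies in $\Omega_1$.

Let $\mathcal R$ be a convex coordinate domain of the surface that lies in $\Omega_1$ and contains the base point. Integrating this linear system along rays gives an analytic ${\bm Z}$ on $\mathcal R$. Its Taylor series is the formal one, because the radial equation determines that series from its constant term. By the identity theorem, the functions $y_t=g_t'(x_t)$ extend analytically to $\mathcal R$ and satisfy
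\begin{equation}\label{eq:web}
\sum_ty_t\,\mathrm dx_t=0,\qquad \mathrm dy_t\wedge\mathrm dx_t=0 .
\end{equation}
For any relation, define the functions $\lambda_m=\sum_ty_t\Gamma_{tm}$ on the surface. The first equation in \eqref{eq:web} says that $\lambda_1=\lambda_2=0$.

\subsection{The sensitivities are constant}
\begin{Lemma}\label{lem:hill}
Let $(m,l)\in E$ and $\mathsf p\in\Omega_2$. Every element of $\cK_{k_0}(\mathsf p)$ satisfies $\mathrm d\lambda_m\wedge\mathrm dx_l=0$ at $\mathsf p$.
\end{Lemma}
\textbf{Proof.} This quantity is a linear form in $(g_{t,1},g_{t,2})_t$, whose coefficients are analytic on $\Omega$ after clearing denominators. Suppose that the claim fails at one point of $\Omega_2$. Appending this form to the matrix that defines $\cK_{k_0}$ raises the rank above its generic value there, and hence almost everywhere. So the claim fails at almost every point of $\Omega$.

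\emph{Step 1: coordinates near $x_l=0$.} Choose a state with $x_l=0$ and all other levels positive, and take all $\beta_i>1$. Column $l$ of ${\bm J}$ is then zero. Two disjoint paths ending at $l$ and at $t\ne l$ use no link leaving $l$. We can therefore choose $A$, nonzero on every link, such that $\det({\bm I}-{\bm J})\ne0$ and $\ell_l\wedge\ell_t\ne0$ for all $t\ne l$. Choose $\nu$ so that this state is steady.

For each target $i$ of $l$, replace the term $A_{il}h_i(x_l)$ in \eqref{eq:hill} by a free variable $w_i$. The new system is analytic near the chosen state and $w=0$. Let $c\ne l$ be a probe, and put $(u,v)=(x_c,x_l)$. By the implicit function theorem, the nearby solutions are
\[
x_t=Y_t(u,v,w),\qquad Y_l=v,\qquad \partial_uY_t\ne0\quad(t\ne l).
\]
Here $Y$ is analytic for $u$ in an interval and $(v,w)$ near $0$, and depends analytically on $(\nu,A,\beta,\kappa)$ in an open set. Steady states of \eqref{eq:hill} are obtained by taking $v>0$ and $w_i=w_i(v):=A_{il}h_i(v)$. After shrinking the neighbourhoods, they all have $\det({\bm I}-{\bm J})\ne0$, because $h_i'$ is continuous at $0$.

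The variables $(u,v,\nu,A,\beta,\kappa)$ are coordinates on an open subset of $\Omega$. By Fubini's theorem we can fix $(\nu,A,\beta,\kappa)$ with two properties. First, $1,\beta_3,\dots,\beta_n$ are linearly independent over $\mathbb Q$. Second, almost every $(u,v)$ gives a point of $\Omega_2$ at which the claim fails.

\emph{Step 2: independence of the powers.} Each $w_i(v)$ is an invertible analytic function of $v^{\beta_i}$ that vanishes at $0$. Distinct monomials in $v$ and the $v^{\beta_i}$ have distinct exponents, and only finitely many exponents lie below any bound. So if $\Psi\not\equiv0$ is analytic near $(u_0,0,0)$, then
\begin{equation}\label{eq:lead}
\Psi(u,v,w(v))=v^{\mu}\big(\phi(u)+o(1)\big)\qquad(v\downarrow0),
\end{equation}
uniformly for $u$ near $u_0$, with some $\mu\ge0$ and some analytic $\phi\not\equiv0$.

Since $v\,w_i'(v)$ is analytic in $w_i$, each scaled Jacobian $v\,\partial(x_a,x_b)/\partial(u,v)$, $a\ne b$, has the form $\Psi(u,v,w(v))$. It is nonzero almost everywhere. By \eqref{eq:lead}, there is a rectangle $\mathcal R=I\times(0,v_1)$ on which none of these Jacobians vanishes. This rectangle lies in $\Omega_1$.

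\emph{Step 3: continuation to $v=0$.} Choose a point of $\mathcal R$ that lies in $\Omega_2$, and a relation that violates the claim there. Extend its functions $y_t$ to $\mathcal R$, and fix $u_0\in I$. For $t\ne l$, the function $x_t(u,v)$ is continuous up to $v=0$ and strictly monotone in $u$, also at $v=0$. Hence, for a small $v_2>0$ and a small interval $I'\ni u_0$, its values on $I'\times[0,v_2]$ lie in the open interval $x_t(I,v_2)$.

Define an analytic function $g_t$ on that interval by $g_t'(x_t(u,v_2))=y_t(u,v_2)$. By \eqref{eq:web}, $y_t$ is constant along the level curves of $x_t$. So $g_t'(x_t)=y_t$ near $I'\times\{v_2\}$, and by analyticity on all of $I'\times(0,v_2]$. The function
\[
\Phi(u,v,w)=\sum_{t\ne l}g_t\big(Y_t(u,v,w)\big)
\]
is analytic near $(u_0,0,0)$. By \eqref{eq:web}, $(\partial_u\Phi)(u,v,w(v))=0$. It follows from \eqref{eq:lead} that $\partial_u\Phi\equiv0$, with $w$ free.

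\emph{Step 4: the contradiction.} At $w=w(v)$, consider the vector $\partial_{w_m}Y$. Its $l$th entry is zero, so differentiating the equations gives $({\bm I}-{\bm J})\,\partial_{w_m}Y={\bf e}_m+c_1{\bf e}_1+c_2{\bf e}_2$ for some scalars $c_1,c_2$. Since $\lambda_1=\lambda_2=0$,
\[
\lambda_m=\sum_ty_t\,\partial_{w_m}Y_t=(\partial_{w_m}\Phi)(u,v,w(v))
\]
near $(u_0,0)$. The right side does not depend on $u$. Hence $\mathrm d\lambda_m\wedge\mathrm dx_l$ vanishes on an open subset of $\mathcal R$, and so on all of $\mathcal R$. This contradicts the choice of the relation. \qed

We now finish the proof of the theorem. The map $\mathsf p\mapsto(x_1,x_2,\nu,A,\beta,\kappa)$ is smooth between spaces of equal dimension, so the image of $\Omega\setminus\Omega_2$ is a null set. Outside it, every positive steady state gives a point of $\Omega_2$. We also discard the null set where some $A_{ij}$, $(i,j)\in E$, is zero or two of the numbers $1,\beta_3,\dots,\beta_n$ coincide.

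Take a smooth relation near such a steady state. As $\Omega_2$ is open, Lemma~\ref{lem:hill} applies at all nearby points of the surface. Each gene $m\ge3$ is a gate, so it has two distinct regulators $l,l'$. Since $\mathrm dx_l\wedge\mathrm dx_{l'}\ne0$, the lemma gives $\mathrm d\lambda_m=0$. The identity ${\bm y}=({\bm I}-{\bm J})^\top{\bm\lambda}$ is then \eqref{eq:rigid}, which proves (i).

For (ii), the condition $T\supseteq\cN_i$ is clearly sufficient. Conversely, the functions $1,h_3',\dots,h_n'$ are analytic on $(0,\infty)$ and have distinct leading exponents at $0$. They are therefore linearly independent on every interval. Apply (i) to the relation $x_i-\sum_{t\in T}g_t(x_t)=0$. Equation \eqref{eq:rigid} at $t=i$ gives $\lambda_i=1$. At any $t=j\in\cN_i\setminus T$ it gives $\lambda_iA_{ij}=0$, which is impossible. Hence $\cN_i\subseteq T$. \qed

\end{document}
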